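\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\Lk}{\mathscr{L}_k}
\newcommand{\Llo}{\underline{\mathscr{L}}_k}
\newcommand{\Lup}{\overline{\mathscr{L}}_k}
\newcommand{\Wb}{\overline{W}_t}
\newcommand{\pc}{p_t^{\mathrm{cen}}}

\title{The Fundamental Limit of Decentralized Decision-Making: General Observations and Finite-Rate Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized decision-making, agents on a graph observe data streams and talk to their neighbors in order to identify a hypothesis. Carpentiero, Scala, Matta, and Sayed recently computed the factor $\Lk$ by which the best error probability of agent $k$ exceeds the centralized one. Their theorem concerns independent agents, smooth likelihood ratios, and real-valued messages, and they ask what happens under a rate budget. We strengthen it in two ways. First, we obtain the exact asymptotics for arbitrary mutually absolutely continuous models, including dependent and discrete observations. Second, for independent continuous observations, we characterize the limit when each link carries $B$ bits per round. One bit already keeps the loss finite at all agents. If two agents can distinguish a hardest pair of hypotheses, however, no finite $B$ attains $\Lk$. At an informative agent the optimal excess loss is $4^{-\kappa B}$ up to a factor $O(B^2)$, where $\kappa$ counts link-disjoint shortest paths. When all agents are informative, it is $\Theta(4^{-B})$ on every strongly connected graph. For Gaussian observations on a tree we also find its exact leading constant.
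\end{abstract}

\begin{IEEEkeywords}
Social learning, error probability, exact asymptotics, quantization, network coding.
\end{IEEEkeywords}

\section{Introduction and Related Work}
Decentralized decision-making, or social learning, concerns a network of agents that must identify which of finitely many hypotheses generates their data, while each agent talks only to its neighbors~\cite{Book,Lalitha}. For independent agents, suitable pooling of beliefs attains the error exponent of the centralized maximum a posteriori probability (MAP) classifier~\cite{Book,HW}. Since exponents ignore constant factors, attention has moved to the \emph{ratio} between the decentralized and centralized error probabilities. For belief pooling, this ratio was bounded in~\cite{HW} and evaluated for Gaussian data in~\cite{Scala}.

The work closest to ours is~\cite{CSMS}, which treats the best possible strategy. There the ratio at agent $k$ is shown to converge to an explicit loss $\Lk$, caused by the observations that are still in transit. Two questions remain. One concerns scope: the proof requires independent agents, and log likelihood ratios with densities, polynomially decaying characteristic functions, and all exponential moments. The other concerns attainability: $\Lk$ is reached by relaying real numbers, which no digital link can do. Finding the best error probability at each rate is posed in~\cite[Sec.~IV]{CSMS} as an open rate/distortion problem.

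Existing results on quantization do not answer it. The compressed learning rules of~\cite{Mitra,Toghani} make wrong beliefs vanish exponentially, but this does not control the error probability within a constant factor. High-resolution theory gives losses that decay as the inverse square of the number of levels, both for divergences and error exponents when samples are quantized separately~\cite{Poor,Villard}, and for a single test with a quantized prior~\cite{Varshney}. However, any loss in the exponent makes the ratio diverge, and these results do not cover networks of relays with unlimited memory.

In Sec.~\ref{sec:perf} we address both questions. Theorem~\ref{th:general} removes the four requirements listed above. Theorems~\ref{th:converse} and~\ref{th:ach} return to independent continuous observations and show that, with $B\ge1$ bits per link per round, the optimal loss lies between
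\begin{equation}
\Lk+c\,4^{-\bar\kappa_kB}\qquad\text{and}\qquad \Lk+C\,B^2\,4^{-\kappa_kB}.
\end{equation}
Here $\kappa_k$ is a flow and $\bar\kappa_k$ is a cut in the graph of shortest paths to $k$. They coincide whenever agent $k$ is informative, and the factor $B^2$ is absent when $\kappa_k=1$. In Sec.~\ref{sec:tree} we obtain the exact constant for Gaussian trees, and in Sec.~\ref{sec:ex} we give examples.

The proofs use several classical tools. Exact centralized asymptotics by tilting go back to~\cite{BR}; see~\cite{MS} for several hypotheses. Our strategies use delta modulation, companding, and dithering~\cite{GN}, together with linear network codes for sums~\cite{KM,Rai,AFKZ}. Adapting a compander to information from other sensors is studied in~\cite{Sun}.

\section{Basic Quantities and Notation}

\subsection{Inference Problem}
The agents form the set $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. The hypothesis belongs to a finite set $\Theta$, with $|\Theta|\ge2$, and has prior probabilities $\pi_\theta>0$. In round $t$, agent $j$ observes $x_{j,t}$, which takes values in an arbitrary measurable space. Given $\theta$, the vectors $(x_{j,t})_{j\in\mathcal K}$ are independent over time, with common law $P_\theta$.

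\begin{assumption}[\textbf{Likelihoods}]\label{as:basic}
The laws $P_\theta$ are distinct and mutually absolutely continuous.\hfill$\square$
\end{assumption}

For $\mathcal B\subseteq\mathcal K$, let $\ell_{\mathcal B,\theta}$ be the density of the observations of $\mathcal B$ in one round, with respect to a measure that does not depend on $\theta$. For a pair of distinct hypotheses $(\theta,\theta')$, define the log likelihood ratio (LLR) and its log moment generating function,
\begin{equation}
\lambda_{\mathcal B}\triangleq\ln\frac{\ell_{\mathcal B,\theta}}{\ell_{\mathcal B,\theta'}},\qquad
\Lambda_{\mathcal B}(s)\triangleq\ln\E_\theta\, e^{s\lambda_{\mathcal B}}.
\end{equation}
We drop the subscript when $\mathcal B=\mathcal K$, and write $\lambda_{j,t}$ for the LLR of $x_{j,t}$. Each unordered pair is given one fixed order, and dependence on the pair is shown only when needed. The next assumption is used only for the finite-rate results. It is implied by the assumptions of~\cite{CSMS}.

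\begin{assumption}[\textbf{Independent continuous observations}]\label{as:cont}
The agents' observations are independent under each hypothesis. For each pair and each agent $j$, the function $\Lambda_j$ is finite on $\mathbb R$, and $\lambda_j$ either is almost surely zero or has a Lebesgue density. In the latter case $j$ is called informative for the pair.\hfill$\square$
\end{assumption}

\subsection{Network Model and Rate Constraint}
The agents communicate over directed links. Let $h_{jk}$ be the number of links on a shortest path from $j$ to $k$, with $h_{kk}=0$. As in~\cite{CSMS}, put $d_{jk}\triangleq\max\{h_{jk}-1,0\}$.

\begin{assumption}[\textbf{Connectivity}]\label{as:net}
The graph is strongly connected.\hfill$\square$
\end{assumption}

\begin{definition}[\textbf{Strategies}]
In each round, every agent makes its observation, sends a message on each outgoing link, receives its incoming messages, and makes a decision, in this order. Messages and decisions are measurable functions of everything the agent has seen, and of shared randomness independent of the hypothesis and the data. In a $B$-bit strategy, every message belongs to $\{0,1\}^B$.\hfill$\square$
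\end{definition}

Fix an agent $k$ and a decision time $t$, and write $t_j\triangleq t-d_{jk}$. The observations $x_{j,\tau}$ with $\tau\le t_j$ form the \emph{cone}, and those with $\tau=t_j$ form its \emph{front}. A link $(i,i')$ is \emph{geodesic} if $h_{ik}=h_{i'k}+1$. Its \emph{final message} is the one sent in round $t_i$.

\begin{lemma}[\textbf{Causality}]\label{lem:cone}
The decision depends on the data only through the cone. For $j\ne k$, the sample $x_{j,t_j}$ can affect the decision, or a final message, only through the final messages on shortest paths from $j$ to $k$. The sample $x_{k,t}$ affects no final message.
\end{lemma}
\begin{IEEEproof}
Information about $x_{j,\tau}$ crosses at most one link per round, starting in round $\tau$. If $j\ne k$ and $\tau>t_j$, fewer than $h_{jk}$ rounds are available. If $\tau=t_j$, exactly $h_{jk}$ are available, so the information must follow a shortest path without waiting. A chain of messages ending in a final message can be continued to reach $k$ in round $t$, so the same applies to it. Finally, no other agent can use $x_{k,t}$ in a message before round $t+1$.
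\end{IEEEproof}

\section{Decentralized Performance}\label{sec:perf}

\subsection{Some useful quantities}

\noindent\emph{Error probabilities.}
Let $p_{k,t}$ be the error probability of the MAP rule based on the cone, which is the optimum with unrestricted messages. Let $\pc$ be that of the MAP rule based on all data up to round $t$. Let $p_{k,t}(B)$ be the infimum of the error probability of agent $k$ at time $t$ over $B$-bit strategies, and define
\begin{equation}
\Llo(B)\triangleq\liminf_{t\to\infty}\frac{p_{k,t}(B)}{\pc},\qquad
\Lup(B)\triangleq\limsup_{t\to\infty}\frac{p_{k,t}(B)}{\pc}.
\end{equation}
By conditioning on the shared randomness, the infimum can be restricted to deterministic strategies. We write $a_t\simeq b_t$ when $a_t/b_t\to1$. Constants $c,C>0$ may change from line to line, and never depend on $t$ or $B$.

\medskip\noindent\emph{Error exponents.}
The function $\Lambda$ is finite, continuous, and strictly convex on $[-1,0]$, and vanishes at both endpoints. Denote its minimizer by $-\alpha$, where $0<\alpha<1$, and set
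\begin{equation}
\mathcal E\triangleq-\Lambda(-\alpha),\quad v\triangleq\Lambda''(-\alpha),\quad
\gamma\triangleq\ln\frac{\pi_\theta}{\pi_{\theta'}},\quad
\Omega\triangleq\frac{\pi_\theta^{1-\alpha}\pi_{\theta'}^{\alpha}}{\alpha(1-\alpha)\sqrt{2\pi v}}.
\end{equation}
Let $\mathcal E^\star$ be the smallest exponent over all pairs, and let $\mathcal S^\star$ be the set of \emph{critical} pairs, which attain it. Put $\mathscr P_t\triangleq e^{-t\mathcal E^\star}/\sqrt t$.

\medskip\noindent\emph{Pairwise loss.}
With $\mathcal B_m\triangleq\{j:d_{jk}\le m\}$ and $D\triangleq\max_jd_{jk}\le K-2$, define
\begin{equation}\label{eq:pairloss}
\Lk(\theta,\theta')\triangleq\exp\sum_{m=0}^{D-1}\big[\Lambda_{\mathcal B_m}(-\alpha)-\Lambda(-\alpha)\big].
\end{equation}

\medskip\noindent\emph{Tilted law.}
Let $w_\theta$ be $\pi_\theta$ times the likelihood of the cone, and let $\beta\triangleq\ln(w_\theta/w_{\theta'})$. The cone consists of $t-D$ complete rounds and, for $0\le m<D$, the observations of $\mathcal B_m$ in round $t-m$. Hence
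\begin{equation}\label{eq:Z}
Z_t\triangleq\int w_\theta^{1-\alpha}w_{\theta'}^{\alpha}
=\pi_\theta^{1-\alpha}\pi_{\theta'}^{\alpha}\,e^{-t\mathcal E}\,\Lk(\theta,\theta').
\end{equation}
The tilted law $\Pt$ has density $w_\theta^{1-\alpha}w_{\theta'}^{\alpha}/Z_t$. Under it the rounds are independent, and
\begin{equation}\label{eq:split}
\beta=\gamma+\Sigma_{t-D}+F.
\end{equation}
Here $\Sigma_n$ is a sum of $n$ independent copies of $\lambda$, with mean zero and variance $v$, while $F$ is the LLR of the $D$ incomplete rounds. The law of $F$ does not depend on $t$. Under Assumption~\ref{as:cont}, $\Pt$ is also a product over agents, and we extend it in this way to all observations. We will use
\begin{equation}\label{eq:psi}
|w_\theta-w_{\theta'}|=w_\theta^{1-\alpha}w_{\theta'}^{\alpha}\,\psi(\beta),\qquad
\psi(x)\triangleq\big|e^{\alpha x}-e^{-(1-\alpha)x}\big|.
\end{equation}
Note that $|x|e^{-|x|}\le\psi(x)\le|x|e^{|x|}$, and that $\psi(x)\ge|x|$ when $\alpha=1/2$.

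\medskip\noindent\emph{Lattice correction.}
Let $\varphi(x)\triangleq\alpha(1-\alpha)\min\{e^{\alpha x},e^{-(1-\alpha)x}\}$, which integrates to one. A pair is \emph{lattice} if $\lambda\in\xi+\omega\mathbb Z$ almost surely for some $\xi$ and $\omega>0$. In that case take $\omega$ maximal and set
\begin{equation}
\chi_{k,t}\triangleq\omega\sum_{m\in\mathbb Z}\Et\,\varphi\big(\gamma+(t-D)\xi+F+m\omega\big).
\end{equation}
Otherwise set $\chi_{k,t}\triangleq1$. In both cases $\chi_{k,t}$ stays between two positive constants.

\medskip\noindent\emph{Geodesic flow and cut.}
Under Assumption~\ref{as:cont}, consider a pair with at least two informative agents. Its \emph{flow} is the minimum, over informative $j\ne k$, of the largest number of link-disjoint shortest paths from $j$ to $k$. Its \emph{cut} is the smallest size of a set $\mathcal C$ of geodesic links such that, for some distinct informative agents $i$ and $j\ne k$,
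\begin{equation}\label{eq:cut}
\mathcal C\text{ meets every shortest path from $j$ to $k$, and none from $i$ to $k$.}
\end{equation}
The cut is finite: take for $j$ a farthest informative agent, and for $\mathcal C$ its outgoing geodesic links. For a pair with one informative agent, set both quantities to $\infty$. Let $\kappa_k$ and $\bar\kappa_k$ be the smallest flow and the smallest cut over the critical pairs.

Menger's theorem, applied to the geodesic links, gives $\kappa_k\le\bar\kappa_k$. It also gives
\begin{equation}\label{eq:equal}
\kappa_k=\bar\kappa_k\quad\text{if $k$ is informative for every critical pair,}
\end{equation}
since we may then take $i=k$ in \eqref{eq:cut}. Moreover, $\kappa_k=\bar\kappa_k=1$ if some critical pair has two informative agents and either both lie in $\mathcal B_0$ or all shortest paths to $k$ are unique.

\subsection{Main results}

\begin{theorem}[\textbf{Exact asymptotics for general observations}]\label{th:general}
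Under Assumptions~\ref{as:basic} and~\ref{as:net},
\begin{equation}\label{eq:general}
p_{k,t}\simeq\mathscr P_t\sum_{(\theta,\theta')\in\mathcal S^\star}\Omega(\theta,\theta')\,\Lk(\theta,\theta')\,\chi_{k,t}(\theta,\theta').
\end{equation}
The same formula with $D=0$ holds for $\pc$. In particular, if no critical pair is lattice, then
\begin{equation}\label{eq:loss}
\Lk\triangleq\lim_{t\to\infty}\frac{p_{k,t}}{\pc}
=\frac{\sum_{\mathcal S^\star}\Omega(\theta,\theta')\,\Lk(\theta,\theta')}{\sum_{\mathcal S^\star}\Omega(\theta,\theta')}.
\end{equation}
Every pairwise loss is at least $1$. It equals $1$ if and only if $\lambda=\lambda_{\mathcal B_0}$ almost surely.
\end{theorem}
\begin{IEEEproof}
Sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, so that $p_{k,t}=\int\sum_{n\ge2}w_{(n)}$. The weight $w_{(n)}$ is the smallest member of $n-1$ pairs and of $\binom{n-1}{2}\ge n-2$ triples. Therefore
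\begin{equation}
0\le\sum_{\text{pairs}}\int\min\{w_\theta,w_{\theta'}\}-p_{k,t}
\le\sum_{\text{triples}}\int\min\{w_\theta,w_{\theta'},w_{\theta''}\}.
\end{equation}
The right side is $o(\mathscr P_t)$ by Lemma~\ref{lem:triple} in Appendix~\ref{app:sums}. For each pair, \eqref{eq:Z}, \eqref{eq:split}, and the local limit formula \eqref{eq:llt} give
\begin{equation}
\int\min\{w_\theta,w_{\theta'}\}=\frac{Z_t\,\Et\varphi(\beta)}{\alpha(1-\alpha)}
\simeq\Omega\,\Lk(\theta,\theta')\,\chi_{k,t}\,\frac{e^{-t\mathcal E}}{\sqrt t}.
\end{equation}
Only the critical pairs contribute to leading order, which proves \eqref{eq:general} and \eqref{eq:loss}.

Finally, $e^{-\lambda_{\mathcal B}}$ is the conditional expectation of $e^{-\lambda}$, under $P_\theta$, given the observations of $\mathcal B$. Jensen's inequality for the strictly concave map $x\mapsto x^\alpha$ gives $\Lambda_{\mathcal B}(-\alpha)\ge\Lambda(-\alpha)$, with equality exactly when $\lambda_{\mathcal B}=\lambda$. Equality for $\mathcal B_0$ implies equality for every larger set.
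\end{IEEEproof}

For independent agents, \eqref{eq:pairloss} reduces to $\exp(-\sum_jd_{jk}\Lambda_j(-\alpha))$. Thus Theorem~\ref{th:general} contains \cite[Thm.~2 and Cor.~1]{CSMS}. We next show that the lower bound $\Lk$ can be strictly improved for digital strategies.

\begin{theorem}[\textbf{Converse at finite rate}]\label{th:converse}
Let Assumptions~\ref{as:basic}--\ref{as:net} hold, and let some critical pair have at least two informative agents. There is $c>0$ such that, for every $B\ge1$,
\begin{equation}
\Llo(B)\ge\Lk+c\,4^{-\bar\kappa_kB}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Choose a critical pair and $\mathcal C,i,j$ as in \eqref{eq:cut}, with $|\mathcal C|=\bar\kappa_k$. Put $N=2^{\bar\kappa_kB}$ and fix a deterministic strategy. Split the cone into $y=x_{j,t_j}$, $z=x_{i,t_i}$, and the remaining data $u$. By Lemma~\ref{lem:cone}, $y$ affects the decision only through the final messages on $\mathcal C$, and these do not depend on $z$. Given $u$, the decision is therefore a function of $z$ and of an $N$-valued function of $y$.

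Let $w_\theta(u)$ be the prior times the likelihood of $u$, and let $\rho=\ln[w_\theta(u)/w_{\theta'}(u)]$. Given $u$, measure errors with the weights $w_\theta(u)$, and let $e_0(u)$ be the smallest error of a test between $\theta$ and $\theta'$ based on $(y,z)$. By Lemma~\ref{lem:oneshot} in Appendix~\ref{app:oneshot}, whose notation we use, the strategy has error at least $e_0(u)+I(u)$, where
\begin{equation}
I(u)=w_\theta(u)^{1-\alpha}w_{\theta'}(u)^{\alpha}J_N(f,g,\rho).
\end{equation}
Comparison with a constant decision shows that $I(u)\le\min\{w_\theta(u),w_{\theta'}(u)\}$. The MAP rule on the cone has error at most $e_0(u)+\sum_{\theta''}w_{\theta''}(u)$, where $\theta''$ ranges over the other hypotheses. Since the excess over the MAP rule is also nonnegative, it is at least
\begin{equation}
\Big(I(u)-\sum_{\theta''}w_{\theta''}(u)\Big)^+\ge I(u)-\sum_{\theta''}\min\{w_\theta(u),w_{\theta'}(u),w_{\theta''}(u)\}.
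\end{equation}
Integrate over $u$ and apply Lemma~\ref{lem:triple}. Since $J_N$ is homogeneous of degree one in each of $f$ and $g$, we obtain
\begin{equation}
p_{k,t}(B)-p_{k,t}\ge Z_t\,\Et J_N(\tilde f,\tilde g,\rho)-o(\mathscr P_t),
\end{equation}
where $\tilde f$ and $\tilde g$ are the densities of $\lambda_j$ and $\lambda_i$ under $\Pt$.

Choose $\epsilon>0$ and bounded sets $\mathcal A,\mathcal A'$ of positive Lebesgue measure on which $\tilde f\ge\epsilon$ and $\tilde g\ge\epsilon$, respectively. The function $\rho\mapsto|\mathcal A\cap(-\rho-\mathcal A')|$ is continuous, compactly supported, and not identically zero. Under $\Pt$, the variable $\rho$ is $\Sigma_{t-K}$ plus an independent variable with a fixed law. Hence \eqref{eq:Ja} and \eqref{eq:llt} give
\begin{equation}\label{eq:explicit}
\liminf_{t\to\infty}\frac{p_{k,t}(B)-p_{k,t}}{\mathscr P_t}\ge
\Omega\,\Lk(\theta,\theta')\,\frac{\alpha(1-\alpha)c_0\epsilon^2}{24N^2}\int|\mathcal A\cap(-\rho-\mathcal A')|^3\,d\rho.
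\end{equation}
Theorem~\ref{th:general} completes the proof.
\end{IEEEproof}

\subsection{Achievability}\label{sec:ach}

\begin{theorem}[\textbf{Achievability at finite rate}]\label{th:ach}
Let Assumptions~\ref{as:basic}--\ref{as:net} hold. There is a one-bit strategy under which every agent has error probability $O(\pc)$. If $\kappa_k<\infty$, there is $C$ such that, for every $B\ge1$,
\begin{equation}\label{eq:ach}
\Lup(B)\le\Lk+C\,B^2\,4^{-\kappa_kB}.
\end{equation}
The factor $B^2$ can be dropped if $\kappa_k=1$ or if the LLRs are bounded. If $\kappa_k=\infty$, then $\Lup(2)=\Lk$. Each bound is attained by a deterministic strategy that does not depend on the decision time.
\end{theorem}
\begin{IEEEproof}
The strategy has two layers. One bit tracks all the cumulative LLRs coarsely. The remaining bits refine the comparison between the two leading hypotheses.

\medskip\noindent\emph{Coarse layer.}
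Let $S_{j,\tau}(\theta)$ be the LLR of $x_{j,1},\dots,x_{j,\tau}$ for $\theta$ against a fixed reference hypothesis. Put $L=K^2|\Theta|$, and let $a\ge1$ be a constant chosen below. Starting from $V_{j,0}(\theta)=0$, in round $nL$ agent $j$ sets
\begin{equation}
V_{j,n}(\theta)=V_{j,n-1}(\theta)+aL\,\mathrm{sign}\big(S_{j,nL}(\theta)-V_{j,n-1}(\theta)\big),
\end{equation}
with $\mathrm{sign}(0)=1$. During the next $L$ rounds, the $K|\Theta|$ signs are flooded through the network one after another, each in $K$ rounds. This uses one bit per link per round. Define $\widehat S_{j,\tau}=V_{j,n}$ with $n=\max\{0,\lfloor(\tau-K)/L\rfloor-1\}$. Every agent knows $\widehat S_{j,\tau}$ by the end of round $\tau-K$.

Let $Y_\tau$ be the maximum of $|\lambda_{j,\tau}|$ over all agents and pairs. We bound the tracking error by the workload of a queue~\cite{Lindley},
\begin{equation}
W_t\triangleq\max_{0\le m\le t}\sum_{\tau=t-m+1}^{t}(Y_\tau-a),\qquad \Wb\triangleq W_t+4aL.
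\end{equation}
The error $e_n=|S_{j,nL}(\theta)-V_{j,n}(\theta)|$ satisfies
\begin{equation}
e_n\le\max\Big\{aL,\;e_{n-1}+\sum_{(n-1)L<\tau\le nL}(Y_\tau-a)\Big\}.
\end{equation}
Since $W_t\ge0$ and $W_t\ge W_s+\sum_{s<\tau\le t}(Y_\tau-a)$, induction gives $e_n\le aL+W_{nL}$. For $t-2K\le\tau\le t$, the index $n$ defining $\widehat S_{j,\tau}$ satisfies $t-nL\le3L$. Consequently,
\begin{equation}\label{eq:track}
|S_{j,\tau}(\theta)-\widehat S_{j,\tau}(\theta)|\le e_n+\sum_{nL<s\le t}Y_s\le\Wb.
\end{equation}

\medskip\noindent\emph{Fine layer.}
The \emph{finalists} for time $t$ are the two hypotheses with the largest scores $\sum_j\widehat S_{j,t}(\theta)$, with ties broken in a fixed order. All agents know them by round $t-K$. If they are $(\theta,\theta')$, agent $k$ knows every term of $\beta$ except the sum over $j\ne k$ of the residuals
\begin{equation}
r_j=(S_{j,t_j}-\widehat S_{j,t_j})(\theta)-(S_{j,t_j}-\widehat S_{j,t_j})(\theta').
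\end{equation}
We have $|r_j|\le2\Wb$, and $r_j=0$ if $j$ is not informative for the pair.

The remaining $B-1$ bits of the final messages are used to estimate this sum. Different decision times use different rounds on each link, so all of them can be served. Agent $k$ chooses between the finalists by the sign of the resulting estimate $\widehat\beta$. With $b=2K^2$, each of the following three rules guarantees
\begin{equation}\label{eq:eta}
|\widehat\beta-\beta|\le\eta_t\triangleq\min\big\{b\Wb,\;\delta e^{b\Wb}\big\}
\end{equation}
for the stated value of $\delta$.

\smallskip\emph{Rule 0.} Estimate the sum by zero. This needs no bits and gives $\delta=1$.

\smallskip\emph{Rule 1.} Let $Q(x)$ be obtained by rounding $x/(1+|x|)$ toward zero to a multiple of $2^{2-B}$ and then inverting the map. It takes fewer than $2^{B-1}$ values, and
\begin{equation}\label{eq:Q}
|Q(x)|\le|x|,\qquad|Q(x)-x|\le\min\big\{|x|,\,2^{2-B}(1+|x|)^2\big\}.
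\end{equation}
On a tree of shortest paths to $k$, each agent adds its residual to the values received from its children, applies $Q$, and forwards the result. Every input to $Q$ has modulus at most $2K\Wb$. Summing the rounding errors gives $\delta=K2^{2-B}$.

\smallskip\emph{Rule 2.} Suppose that each informative $j\ne k$ has $\kappa$ link-disjoint shortest paths to $k$, and that $B$ is large. Take a prime $q\in[2^{B-2},2^{B-1}]$. We recall the standard code for sums~\cite{KM,Rai,AFKZ}. Each informative $j\ne k$ has an input in $\mathbb F_q^\kappa$. Each geodesic link carries a linear combination of its sender's input symbols and incoming geodesic symbols, and $k$ forms $\kappa$ linear combinations of what it receives.

Let $\mathsf T_j$ be the transfer matrix from the input of $j$ to this output. Its determinant is a nonzero polynomial in the coefficients, because routing along the disjoint paths makes $\mathsf T_j$ the identity. The degree of $\prod_j\det\mathsf T_j$ is bounded independently of $q$. For large $q$, some choice of coefficients therefore makes every $\mathsf T_j$ invertible. If each $j$ premultiplies its input by $\mathsf T_j^{-1}$, agent $k$ obtains the sum of the inputs.

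Put $M=\lfloor q/K\rfloor$ and $R=\kappa B$. Agent $j$ rounds $r_j$ to the nearest of $M^\kappa$ equally spaced points spanning $[-R,R]$. Its input consists of the $\kappa$ digits of the index of that point in base $M$. Sums of digits are smaller than $q$, so $k$ recovers the sum of the rounded residuals exactly. The total error is at most
\begin{equation}
K\Big[\frac{R}{M^\kappa-1}+(2\Wb-R)^+\Big].
\end{equation}
For large $B$ this is at most $3K\Wb\le b\Wb$. Since $(2\Wb-R)^+\le e^{-R}e^{2\Wb}$, we get \eqref{eq:eta} with $\delta=CB2^{-\kappa B}$. If the LLRs are bounded, take $a$ above their bound, so that $W_t=0$. Then $R=8aL$ gives $\delta=C2^{-\kappa B}$.

\smallskip
If the finalists have only one informative agent, that agent computes $\beta$ and forwards its sign along a shortest path. For the other critical pairs, use Rule 1 if $\kappa_k=1$, and Rule 2 with $\kappa=\kappa_k$ otherwise. Use Rule 0 for the remaining pairs, and for the finitely many $B$ at which the prescribed rule is unavailable or has $\delta>1$.

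\medskip\noindent\emph{Error probability.}
Choose $a$ so large that $\E e^{4b(Y_1-a)}\le1/2$ under the tilted law of every pair, and under the law $P_3$ that Lemma~\ref{lem:triple} associates with every triple. This is possible because $Y_1$ has all exponential moments under each $P_\theta$, and the one-round densities of these finitely many laws are bounded by $C\sum_\theta\ell_\theta$.

The excess of a decision $\hat\theta$ over the MAP rule is $\int(\max_\theta w_\theta-w_{\hat\theta})$. The integrand is at most the total weight of the nonfinalists, plus the difference between the finalists' weights if the lighter one is chosen. By \eqref{eq:psi} and \eqref{eq:eta}, the excess is at most
\begin{equation}\label{eq:excess}
\mathbb P[\text{the true hypothesis is not a finalist}]+\sum_{\text{pairs}}Z_t\,\Et\big[\psi(\beta);\,|\beta|\le\eta_t\big],
\end{equation}
where pairs whose sign is forwarded exactly can be omitted.

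Write $S_t=\sum_jS_{j,t}$. If $\theta$ is true and the finalists are $\theta',\theta''$, then \eqref{eq:track} bounds both $S_t(\theta)-S_t(\theta')$ and $S_t(\theta)-S_t(\theta'')$ by $2K\Wb$. With the exponents of Lemma~\ref{lem:triple}, the probability of this event is at most
\begin{equation}
\E_\theta\,e^{2K\Wb-u'[S_t(\theta)-S_t(\theta')]-u''[S_t(\theta)-S_t(\theta'')]}
=e^{-t\mathcal E_3}\,\E_{P_3}e^{2K\Wb}.
\end{equation}
By Lemma~\ref{lem:work} in Appendix~\ref{app:sums}, the last expectation is bounded, so the first term of \eqref{eq:excess} is $o(\mathscr P_t)$. By the same lemma, a noncritical pair contributes $o(\mathscr P_t)$ and a critical pair at most $(C\delta^2+o(1))\mathscr P_t$. Dividing by $\pc$ proves the bounds. Rule 0 uses only the coarse layer, so all agents can apply it at once.
\end{IEEEproof}

\begin{corollary}[\textbf{Rate/distortion law}]\label{cor:law}
Under the assumptions of Theorem~\ref{th:converse}, let $\Lk(B)$ denote either $\Llo(B)$ or $\Lup(B)$. If $k$ is informative for every critical pair, then
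\begin{equation}
\log_2\big(\Lk(B)-\Lk\big)=-2\kappa_kB+O(\log B),\qquad B\to\infty.
\end{equation}
If $\bar\kappa_k=1$, in particular if all agents are informative for some critical pair, then
\begin{equation}\label{eq:theta}
c\,4^{-B}\le\Lk(B)-\Lk\le C\,4^{-B}\qquad\text{for every }B\ge1.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{th:converse} and~\ref{th:ach} with \eqref{eq:equal} and $1\le\kappa_k\le\bar\kappa_k$.
\end{IEEEproof}

Thus the lengths of the shortest paths determine $\Lk$, while the number of disjoint ones determines how fast $\Lk$ is approached. The bits need not be divided among hypotheses or among sources, so neither $|\Theta|$ nor $K$ appears in the exponent of \eqref{eq:theta}.

\begin{corollary}[\textbf{When the limit is attainable}]
Under the assumptions of Theorem~\ref{th:converse}, let each link carry $B_t\ge1$ bits in round $t$, with $B_t$ nondecreasing. If $B_t$ is bounded, no agent $k$ can attain $\Lk$. If $B_t\to\infty$, however slowly, one strategy attains $\Lk$ at every agent $k$.
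\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{th:converse}. For the second, run the coarse layer and, for large $t$, one copy of Rule 1 for each agent, with $\lfloor(B_{t-K}-1)/K\rfloor$ bits for decision time $t$. For every $\delta>0$, \eqref{eq:eta} then holds for all large $t$. Hence \eqref{eq:excess} is $o(\mathscr P_t)$.
\end{IEEEproof}

\section{The Exact Constant on Gaussian Trees}\label{sec:tree}
Consider the Gaussian problem of~\cite[Sec.~IV]{CSMS}. The observations are independent, with unit variance and mean $0$ or $\nu\ne0$ under the two hypotheses. Put $\Delta=\nu^2/2$. Then $\alpha=1/2$, each $\lambda_{j,\tau}$ is a centered Gaussian with variance $2\Delta$ under $\Pt$, and $\Lk=\exp(\frac\Delta4\sum_jd_{jk})$.

Let the graph be a tree with links in both directions, rooted at $k$. For $j\ne k$, let $\mathcal T_j$ be the subtree rooted at $j$, and define
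\begin{equation}
n_j\triangleq|\mathcal T_j|,\qquad n_j'\triangleq\sum_{i\notin\mathcal T_j}(h_{ij}+d_{jk}-d_{ik}).
\end{equation}
The final message of $j$ must describe $n_j$ front samples. When it is sent, $n_j'$ samples of the cone cannot yet have reached $j$.

\begin{theorem}[\textbf{Exact high-rate asymptotics}]\label{th:tree}
In this setting, as $B\to\infty$, both $\Llo(B)$ and $\Lup(B)$ equal
\begin{equation}
\Lk\Big[1+\big(\Gamma_k+o(1)\big)4^{-B}\Big],\qquad
\Gamma_k=\frac{\sqrt3\,\pi\Delta}{8}\sum_{j\ne k}\frac{n_jn_j'}{n_j+n_j'}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $f_j$ and $g_j$ be the centered Gaussian densities with variances $2\Delta n_j$ and $2\Delta n_j'$. Lemmas~\ref{lem:treelow} and~\ref{lem:treeup} in Appendix~\ref{app:tree} prove the expansion with the constant
\begin{equation}\label{eq:Xi}
\Gamma\triangleq\frac1{96}\sum_{j\ne k}\int\Xi_j(\rho)\,d\rho,\qquad
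\Xi_j(\rho)\triangleq\Big(\int[f_j(x)g_j(\rho+x)]^{1/3}dx\Big)^3.
\end{equation}
The product $f_j(x)g_j(\rho+x)$ is a probability density in $\rho$ times a Gaussian density in $x$ with variance $\sigma_j^2=2\Delta n_jn_j'/(n_j+n_j')$. For a Gaussian density $\phi$ with variance $\sigma^2$, we have $(\int\phi^{1/3})^3=6\sqrt3\,\pi\sigma^2$. Hence $\int\Xi_j=6\sqrt3\,\pi\sigma_j^2$, and $\Gamma=\Gamma_k$.
\end{IEEEproof}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Dependent and Discrete Observations}
Let agent $k$ observe a unit-variance Gaussian with mean $0$ or $\nu$. Let agent $j$ observe a standard Gaussian, jointly Gaussian with the former with correlation $\varrho\in(-1,1)$, and let all other observations be constant. Agent $j$ learns nothing on its own, so a formula based on the individual marginals would assign it no loss. Instead, $\mathcal E=\Delta/[4(1-\varrho^2)]$, and Theorem~\ref{th:general} gives
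\begin{equation}
\Lk=\exp\Big(d_{jk}\,\frac\Delta4\,\frac{\varrho^2}{1-\varrho^2}\Big).
\end{equation}

The nonlattice condition in \eqref{eq:loss} cannot be removed. Let a single agent $j$, with $d_{jk}=1$, observe a uniform binary hypothesis through a binary symmetric channel. Then $p_{k,t}=p^{\mathrm{cen}}_{t-1}$. Majority voting has the same error with $2n$ samples as with $2n-1$. Hence $p_{k,t}/\pc$ equals $1$ at every even time, while by \eqref{eq:general} it tends to $e^{2\mathcal E^\star}$ along the odd times.

\subsection{Rate Laws under Different Graphs}
In the Gaussian problem all agents are informative, so \eqref{eq:theta} holds on every strongly connected graph. This covers the ring and Erd\H{o}s--R\'enyi examples of~\cite{CSMS}. Taking $\mathcal A=\mathcal A'=[-2\sqrt\Delta,2\sqrt\Delta]$ and $c_0=1$ in \eqref{eq:explicit} gives, for every $B\ge1$,
\begin{equation}
\Llo(B)\ge\Big(1+\frac{\Delta}{3\pi e^2}\,4^{-B}\Big)\exp\Big(\frac\Delta4\sum_jd_{jk}\Big).
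\end{equation}
At the center of a star, $\Lk=1$ and the whole loss is due to the rate. There $n_j=1$ and $n_j'=2K-3$, so $\Gamma_k=\sqrt3\,\pi\Delta(2K-3)/16$.

Every positive integer occurs as a value of $\kappa_k$. On a hypercube, an agent $h$ hops from $k$ has $h$ outgoing geodesic links. It also has $h$ link-disjoint shortest paths, obtained by flipping the differing coordinates in their $h$ cyclic orders. For a binary problem in which $k$ is informative and the nearest other informative agent is $h$ hops away, Corollary~\ref{cor:law} gives an excess loss of $4^{-hB+O(\log B)}$.

\section{Conclusion and Future Work}
We extended the fundamental limit of~\cite{CSMS} to all mutually absolutely continuous observation models. For independent continuous observations, we also determined the additional loss caused by finite-rate links: its exponent at informative agents, its order at every rate when $\bar\kappa_k=1$, and its leading constant on Gaussian trees.

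Several points remain open. We do not give the exact loss for a fixed small $B$. The factor $B^2$ remains when $\kappa_k\ge2$ and the LLRs are unbounded, and our two exponents can differ at an uninformative agent. The strategy behind Theorem~\ref{th:tree}, unlike those of Theorem~\ref{th:ach}, is tuned to the decision time. Finally, the sharp bounds optimize one agent's decision, and the best tradeoff among agents at a fixed rate is still to be found.

\appendices

\section{Estimates for Random Sums}\label{app:sums}
Let $\Sigma_n$ be a sum of $n$ independent, identically distributed variables with mean zero and variance $0<v<\infty$. If they are nonlattice, Stone's local limit theorem~\cite{Stone} states that, for each $\delta>0$ and uniformly in $x$,
\begin{equation}
\sqrt{2\pi nv}\;\mathbb P\big[\Sigma_n\in[x,x+\delta)\big]=\delta e^{-x^2/(2nv)}+o(1).
\end{equation}
If they lie in $\xi+\omega\mathbb Z$ with $\omega$ maximal, Gnedenko's theorem~\cite[Ch.~VII]{Petrov} states that $\sqrt{2\pi nv}\,\mathbb P[\Sigma_n=x]=\omega e^{-x^2/(2nv)}+o(1)$, uniformly in $x\in n\xi+\omega\mathbb Z$.

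We use two consequences. Let $\phi$ be continuous with exponentially decaying tails, and let $F$ be independent of $\Sigma_n$, with a fixed law. Summing over short intervals and applying dominated convergence gives
\begin{equation}\label{eq:llt}
\sqrt{2\pi nv}\;\E\phi(\Sigma_n+F)=o(1)+
\begin{cases}\int\phi&\text{(nonlattice)},\\ \omega\sum_{m\in\mathbb Z}\E\phi(F+n\xi+m\omega)&\text{(lattice)}.\end{cases}
\end{equation}
Also, in the nonlattice case, covering by at most $3\eta/\delta$ intervals of length $\delta$ gives
\begin{equation}\label{eq:conc}
\sup_x\mathbb P\big[|\Sigma_n+x|\le\eta\big]\le\frac{2\eta}{\sqrt{nv}}\qquad\text{for all }\eta\ge\delta\text{ and }n\ge n_0(\delta).
\end{equation}

The next lemma plays the role of~\cite[App.~B]{CSMS}, without moment conditions.

\begin{lemma}[\textbf{Confusion among three hypotheses}]\label{lem:triple}
Under Assumption~\ref{as:basic}, for distinct $\theta,\theta',\theta''$ there are positive $u,u',u''$ adding to one such that
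\begin{equation}
\mathcal E_3\triangleq-\ln\int\ell_\theta^{u}\,\ell_{\theta'}^{u'}\,\ell_{\theta''}^{u''}>\mathcal E^\star.
\end{equation}
We denote by $P_3$ the law with density proportional to this integrand. If the weights are computed from data containing at least $t-K$ complete rounds, then $\int\min\{w_\theta,w_{\theta'},w_{\theta''}\}=o(\mathscr P_t)$.
\end{lemma}
\begin{IEEEproof}
For each of the three pairs, form the weighted geometric mean of its two densities, with its own weights $(1-\alpha,\alpha)$. These three functions have integrals at most $e^{-\mathcal E^\star}$. Their geometric mean has the required form. By the arithmetic-geometric mean inequality, its integral is below $e^{-\mathcal E^\star}$ unless the three functions agree almost everywhere.

At a point where the densities are positive and not all equal, the mean of the two smallest is strictly below the mean of the two largest. Agreement almost everywhere would therefore force the laws to coincide.

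For the last claim, bound the minimum by $w_\theta^uw_{\theta'}^{u'}w_{\theta''}^{u''}$. Each complete round contributes a factor $e^{-\mathcal E_3}$, and each incomplete round at most $1$ by H\"older's inequality.
\end{IEEEproof}

\begin{lemma}[\textbf{Cost of a perturbed statistic}]\label{lem:work}
Let $b\ge1$, and suppose that the rounds are independent and identically distributed under a law with $\E e^{4b(Y_1-a)}\le1/2$. Then $\sup_t\E e^{4b\Wb}<\infty$. If this law is the tilted law of a pair under Assumption~\ref{as:cont}, then, for $0<\delta\le1$, $A\ge0$, and $\eta_t$ as in \eqref{eq:eta},
\begin{equation}\label{eq:work}
\limsup_{t\to\infty}\sqrt t\;\Et\big[\psi(\beta);\,|\beta|\le\eta_t,\,W_t\ge A\big]\le C\delta^2e^{-A},
\end{equation}
where $C$ does not depend on $\delta$ or $A$.
\end{lemma}
\begin{IEEEproof}
Let $H_m=\sum_{\tau=t-m+1}^t(Y_\tau-a)$. Then $\E e^{4bH_m}\le2^{-m}$ and $W_t=\max_mH_m$, which proves the first claim.

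Let $\eta^{(m)}$ be $\eta_t$ with $H_m$ in place of $W_t$. The expectation in \eqref{eq:work} is at most
\begin{equation}
\sum_{m=0}^t\Et\Big[\eta^{(m)}e^{\eta^{(m)}};\,|\beta|\le\eta^{(m)},\,H_m\ge A\Big].
\end{equation}
On $\{H_m\ge A\}$ we have $\eta^{(m)}\ge\delta$, $\eta^{(m)}e^{\eta^{(m)}}\le Ce^{4bH_m}$, and
\begin{equation}
(\eta^{(m)})^2e^{\eta^{(m)}}\le C\delta^2e^{3bH_m}\le C\delta^2e^{-A}e^{4bH_m}.
\end{equation}
The terms with $m>t/2$ thus add up to at most $C2^{-t/2}$. For $m\le t/2$, condition on the rounds after $\lfloor t/2\rfloor$. This fixes $H_m$ and, for large $t$, leaves $\beta$ equal to $\Sigma_{\lfloor t/2\rfloor}$ plus a constant. By \eqref{eq:conc}, the term is at most $C\delta^2e^{-A}2^{-m}/\sqrt t$. Summing over $m$ proves \eqref{eq:work}.
\end{IEEEproof}

\section{The Cost of a Finite Description}\label{app:oneshot}
The following lemma is a nonasymptotic form, suited to our setting, of the Bennett and Panter--Dite calculation of quantization theory~\cite{GN}.

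\begin{lemma}[\textbf{One compressed observation}]\label{lem:oneshot}
Let $y$ and $z$ be independent under each of two mutually absolutely continuous hypotheses $\theta,\theta'$, with LLRs $X$ and $X'$ that have densities. Let $f$ and $g$ be these densities under $\theta$, each multiplied by the function $e^{-\alpha x}$. Give the hypotheses weights $w,w'>0$, and put $\rho=\ln(w/w')$. Replacing $y$ by a function of $y$ with at most $N$ values increases the smallest weighted error by at least $w^{1-\alpha}w'^{\alpha}J_N(f,g,\rho)$, where
\begin{equation}
J_N(f,g,\rho)\triangleq\inf_{\tau_1,\dots,\tau_N}\int f(x)\min_n\Big|\int_{\tau_n}^x\psi(x-\tau)\,g(-\rho-\tau)\,d\tau\Big|\,dx.
\end{equation}
Suppose that $f\ge\epsilon$ on a bounded set $\mathcal A$, that $g\ge\epsilon$ on $\mathcal A'$, and that $c_0>0$ satisfies $\psi(x)\ge c_0|x|$ for $|x|\le\operatorname{diam}\mathcal A$. Then
\begin{equation}\label{eq:Ja}
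J_N(f,g,\rho)\ge\frac{c_0\epsilon^2}{24N^2}\,|\mathcal A\cap(-\rho-\mathcal A')|^3.
\end{equation}
If $\alpha=1/2$, then for any disjoint bounded intervals $\mathcal I_1,\dots,\mathcal I_m$, with $b_l=\inf_{\mathcal I_l}f\cdot\inf_{\mathcal I_l}g(-\rho-\cdot)$,
\begin{equation}\label{eq:Jb}
J_N(f,g,\rho)\ge\frac{\big(\sum_lb_l^{1/3}|\mathcal I_l|\big)^3}{24(N+m)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tau_n$ be the LLR of the $n$th value of the function. The MAP tests before and after compression use the signs of $\rho+X+X'$ and $\rho+\tau_n+X'$. They disagree when $\tau=-\rho-X'$ lies between $X$ and $\tau_n$. By \eqref{eq:psi}, the increase in error is the expectation under $\theta$ of $w^{1-\alpha}w'^{\alpha}e^{-\alpha(X+X')}\psi(X-\tau)$ over this event. Integrating over $X'$ and minimizing over $n$ gives the first claim.

Let $\mathcal A_\rho=\mathcal A\cap(-\rho-\mathcal A')$ and $\Phi(x)=|\mathcal A_\rho\cap(-\infty,x]|$. Restrict both integrals to $\mathcal A_\rho$ and use $|x-\tau|\ge|\Phi(x)-\Phi(\tau)|$. The inner integral is then at least $c_0\epsilon[\Phi(x)-\Phi(\tau_n)]^2/2$ in modulus. The map $\Phi$ sends Lebesgue measure on $\mathcal A_\rho$ to Lebesgue measure on $[0,|\mathcal A_\rho|]$. On this interval, the squared distance to any $N$ points has integral at least $|\mathcal A_\rho|^3/(12N^2)$. This proves \eqref{eq:Ja}.

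For \eqref{eq:Jb}, let $N_l$ of the points $\tau_n$ lie in $\mathcal I_l$. On $\mathcal I_l$, the outer integrand is at least $b_l/2$ times the squared distance to the set formed by these points and the two endpoints. Its integral is therefore at least $b_l|\mathcal I_l|^3/[24(N_l+1)^2]$. H\"older's inequality and $\sum_l(N_l+1)\le N+m$ give the result.
\end{IEEEproof}

\section{Matching Bounds on Gaussian Trees}\label{app:tree}
We work in the setting of Sec.~\ref{sec:tree}, with $N=2^B$ and $\Gamma$ as in \eqref{eq:Xi}. Let $U$ be the cone without its front. For $j\ne k$, put $\tau_{ij}=t_i-1$ if $i\in\mathcal T_j$, and $\tau_{ij}=t_j-h_{ij}$ otherwise. The samples $x_{i,\tau}$ with $\tau\le\tau_{ij}$ form the part $U_j$ of $U$ that can affect the final message of $j$.

The cone is the disjoint union of $U_j$, the $n_j$ front samples of $\mathcal T_j$, and $n_j'$ other samples, among which is $x_{k,t}$. Let $\rho_j$ be the log posterior ratio given $U_j$, and let $X_j$ be the LLR of the front samples of $\mathcal T_j$. Under $\Pt$, the variables $\rho_j$, $X_j$, and $\beta-\rho_j-X_j$ are independent Gaussians, and the last two have densities $f_j$ and $g_j$. As $t\to\infty$, the density of $\rho_j$ multiplied by $\sqrt{2\pi vt}$ is at most $1+o(1)$ and tends to $1$ uniformly on compact sets. By Theorem~\ref{th:general},
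\begin{equation}\label{eq:pZ}
p_{k,t}\simeq4Z_t/\sqrt{2\pi vt}.
\end{equation}

\begin{lemma}[\textbf{Lower bound}]\label{lem:treelow}
$\liminf_{B\to\infty}N^2\big(\Llo(B)/\Lk-1\big)\ge\Gamma$.
\end{lemma}
\begin{IEEEproof}
By Theorem~\ref{th:ach}, for each $B$ and all large $t$ it suffices to consider deterministic strategies whose excess over $p_{k,t}$ is at most $CZ_t/(N^2\sqrt t)$.

\medskip\noindent\emph{Decomposition over links.}
Let $m_j$ be the final message of $j$, and let $y_j$ consist of $x_{j,t_j}$ and the final messages of its children. By Lemma~\ref{lem:cone}, $m_j$ is a function of $(U_j,y_j)$. Start from the whole cone and replace $y_j$ by $m_j$, one agent at a time, treating children before parents and always keeping $U$. Let $I_j$ be the increase in the MAP error at step $j$. The data left at the end determine the decision, so the excess of the strategy is at least $\sum_jI_j$.

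Just before step $j$, write the data as $(U_j,y_j,z_j)$, and condition on $U_j=u$. Then $y_j$ consists of $x_{j,t_j}$ and a statistic of the other $n_j-1$ front samples of $\mathcal T_j$. Since no ancestor of $j$ has been treated, $z_j$ consists of $x_{k,t}$ and a statistic of the remaining $n_j'-1$ samples. In particular, $y_j$ and $z_j$ are independent under each hypothesis. Lemma~\ref{lem:oneshot} gives
\begin{equation}\label{eq:Ij}
I_j\ge Z_t\,\Et J_N\big(f^{U_j},g^{U_j},\rho_j\big).
\end{equation}
Here $f^u$ and $g^u$ are the functions of that lemma multiplied by $e^{n_j\Delta/4}$ and $e^{n_j'\Delta/4}$. With raw samples in place of the two statistics, they would equal $f_j$ and $g_j$.

\medskip\noindent\emph{Stability of the densities.}
Let $e(u)$ be the increase in the smallest error, with weights $e^{\pm\rho_j/2}$, caused by using $(y_j,z_j)$ instead of the $n_j+n_j'$ raw samples. We claim that $f^u\to f_j$ and $g^u\to g_j$, uniformly on compact sets, along any sequence of statistics and bounded values of $\rho_j$ for which $e(u)\to0$.

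Restore one of the two statistics to its raw samples, which can only decrease $e(u)$. Let $\mu$ and $\mu'$ be the posterior probabilities of $\theta$ given all the data except $x_{k,t}$, before and after the other statistic is formed. Let $\Psi(\mu)$ be the MAP error with prior $\mu$ and one Gaussian sample. This function is continuously differentiable and strictly concave on $[0,1]$. Since $\mu'$ is a conditional expectation of $\mu$,
\begin{equation}
\E\big[\Psi(\mu')+\Psi'(\mu')(\mu-\mu')-\Psi(\mu)\big]=\E[\Psi(\mu')-\Psi(\mu)]\to0.
\end{equation}
The integrand on the left is continuous, nonnegative, and zero only on the diagonal. Thus $\mu'-\mu\to0$ in probability. As $\ln[\mu/(1-\mu)]$ is tight, the LLR of the statistic converges in probability, under $\theta$, to that of its raw samples. Adding the LLR of the independent sample $x_{j,t_j}$ or $x_{k,t}$ convolves its law with a Gaussian density. The resulting densities converge uniformly, which proves the claim.

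\medskip\noindent\emph{Conclusion.}
Fix $A>0$ and $0<\epsilon<1$. Apply \eqref{eq:Jb} to a fine partition of a large interval. By the claim, there are $m$ and $c>0$, independent of $B$, $t$, and the strategy, such that
\begin{equation}
J_N(f^u,g^u,\rho_j)\ge\frac{(1-\epsilon)\,\Xi_j(\rho_j)}{24(N+m)^2}\qquad\text{if }|\rho_j|\le A\text{ and }e(u)\le c.
\end{equation}
The excess of the strategy is at least $Z_t\Et e(U_j)$. Markov's inequality then gives $\Pt[e(U_j)>c]\le C/(cN^2\sqrt t)$. From \eqref{eq:pZ} and \eqref{eq:Ij},
\begin{equation}
\liminf_{t\to\infty}\frac{I_j}{p_{k,t}}\ge\frac{1-\epsilon}{96(N+m)^2}\Big(\int_{-A}^A\Xi_j(\rho)\,d\rho-O(N^{-2})\Big).
\end{equation}
Sum over $j$, multiply by $N^2$, and let $B\to\infty$. Then let $A\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

\begin{lemma}[\textbf{Upper bound}]\label{lem:treeup}
$\limsup_{B\to\infty}N^2\big(\Lup(B)/\Lk-1\big)\le\Gamma$.
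\end{lemma}
\begin{IEEEproof}
We construct a strategy for each large $t$ and $B$. Write $S_{i,\tau}=\sum_{s\le\tau}\lambda_{i,s}$.

\medskip\noindent\emph{Side information.}
Every message other than a final one carries the coarse layer of Sec.~\ref{sec:ach}. It also relays without delay, for each agent $i$, the description of
\begin{equation}
S^*_{i,\tau}=\widehat S_{i,\tau}+Q(S_{i,\tau}-\widehat S_{i,\tau}),
\end{equation}
where $Q$ is the quantizer of Rule 1 with $\lfloor(B-1)/K\rfloor$ bits. Final messages are sent after round $t-K$, so they do not disturb $\widehat S_{i,\tau}$ for $\tau\le t$.

Both $j$ and its parent know $\rho^*_j=\gamma+\sum_iS^*_{i,\tau_{ij}}$ before round $t_j$. Indeed, for $i\in\mathcal T_j$ the required value travels one round ahead of the final messages. For $i\notin\mathcal T_j$ it reaches $j$ through the parent in round $t_j-1$. On its way it leaves an agent $i'\notin\mathcal T_j$ in round $t_j-h_{i'j}<t_{i'}$, so it needs no final message. Likewise, $k$ receives $S^*_{j,t_j-1}$ for all $j\ne k$.

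\medskip\noindent\emph{Final messages.}
Fix $0<\epsilon<1$ and $R>0$. For $|\rho|\le R$, let $G_{j,\rho}$ be the distribution function with density
\begin{equation}
G'_{j,\rho}(x)=(1-\epsilon)\Big[\frac{f_j(x)g_j(\rho+x)}{\Xi_j(\rho)}\Big]^{1/3}+\frac{\epsilon}{2(1+|x|)^2}.
\end{equation}
For other $\rho$, use the nearest point of $[-R,R]$. Agent $j$ forms
\begin{equation}
s_j=S_{j,t_j}-S^*_{j,t_j-1}+\sum_{i\text{ child of }j}\hat s_i
\end{equation}
and sends $\lfloor(N-1)G(s_j)+\upsilon_j\rfloor$. Here $G=G_{j,\rho^*_j}$, and the $\upsilon_j$ are shared independent variables, uniform on $[0,1)$. The parent adds $1/2-\upsilon_j$ and divides by $N-1$. It obtains $G(s_j)+\zeta_j/(N-1)$, where the $\zeta_j$ are uniform on $[-1/2,1/2]$ and independent of one another and of the data. It clips this number to stay at least $1/(2N-2)$ away from $0$ and $1$, and applies $G^{-1}$ to get $\hat s_j$. Agent $k$ decides by the sign of
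\begin{equation}
\widehat\beta=\gamma+S_{k,t}+\sum_{j\ne k}S^*_{j,t_j-1}+\sum_{i\text{ child of }k}\hat s_i
=\beta+\sum_{j\ne k}(\hat s_j-s_j).
\end{equation}

Quantization moves $G(s_j)$ by at most $1/(2N-2)$ and at most halves its distance from $\{0,1\}$. Uniformly in $\rho$, the distance of $G_{j,\rho}(x)$ from $\{0,1\}$ is comparable to $1/(1+|x|)$. Together with the lower bound on $G'$, this gives
\begin{equation}
1+|\hat s_j|\le C(1+|s_j|),\qquad|\hat s_j-s_j|\le C(1+|s_j|)^2/N.
\end{equation}
Also, $|S_{j,t_j}-S^*_{j,t_j-1}|\le Y_{t_j}+\Wb\le2\Wb$, by \eqref{eq:track} and \eqref{eq:Q}. Induction from the leaves gives $|s_j|\le C\Wb$, where $C$ does not depend on $a$. Hence \eqref{eq:eta} holds with $\delta=1/N$ and some $b$ independent of $a$ and $B$. Choose $a$ so that Lemma~\ref{lem:work} applies with this $b$.

\medskip\noindent\emph{Error probability.}
The excess over $p_{k,t}$ is $Z_t\Et[\psi(\beta);\,\mathrm{sign}\,\widehat\beta\ne\mathrm{sign}\,\beta]$. Let $W_t'\le W_t$ be the workload computed with $\lambda_{k,t}$ replaced by zero. The difference $\widehat\beta-\beta$ and the variables $s_j,\rho_j,\rho_j^*$ do not depend on $\lambda_{k,t}$, so their bounds remain valid with $W_t'$. Fix $A>0$. By Lemma~\ref{lem:work}, the event $W_t'\ge A$ contributes at most $Ce^{-A}Z_t/(N^2\sqrt t)$ for large $t$.

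On $\{W_t'<A\}$, the variables $X_j$ are bounded, $s_j=X_j+o(1)$, and $\rho_j^*=\rho_j+o(1)$. Here and below, $o(1)$ refers to $B\to\infty$ and is uniform in $t$ and in the data. Consequently,
\begin{equation}
N(\widehat\beta-\beta)=\sum_{j\ne k}\frac{\zeta_j}{G'_{j,\rho_j}(X_j)}+o(1).
\end{equation}
Let $\beta'=\beta-\lambda_{k,t}$, and let $\phi$ be the tilted density of $\lambda_{k,t}$. The signs differ only when $\beta$ lies between $0$ and $\beta-\widehat\beta$. Since $\psi(x)\le|x|e^{|x|}$ and $|\phi'(x)|\le Ce^{-|x|}$, integration over $\lambda_{k,t}$ bounds the conditional cost by
\begin{equation}
\tfrac12(\widehat\beta-\beta)^2\big[\phi(\beta')+o(1)\,e^{-|\beta'|}\big].
\end{equation}
Now average over the $\zeta_j$, which have mean zero and variance $1/12$. We have $\Et e^{-|\beta'|}=O(t^{-1/2})$ and $\Et[\phi(\beta')\mid\rho_j,X_j]=g_j(\rho_j+X_j)$. The bound on the density of $\rho_j$ and \eqref{eq:pZ} then yield
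\begin{equation}
\limsup_{B\to\infty}N^2\Big(\frac{\Lup(B)}{\Lk}-1\Big)\le
\frac1{96}\sum_{j\ne k}\iint\frac{f_j(x)g_j(\rho+x)}{G'_{j,\rho}(x)^2}\,dx\,d\rho+Ce^{-A}.
\end{equation}
Let $A\to\infty$. For $|\rho|\le R$, the integral over $x$ is at most $(1-\epsilon)^{-2}\Xi_j(\rho)$. The part with $|\rho|>R$ vanishes as $R\to\infty$, because $G'_{j,\rho}(x)^{-2}\le4(1+|x|)^4/\epsilon^2$. Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\begin{thebibliography}{20}

\bibitem{Book}
V.~Matta, V.~Bordignon, and A.~H. Sayed, \emph{Social Learning: Opinion Formation and Decision-Making over Graphs}. Emerald Publishing, 2025.

\bibitem{Lalitha}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp. 6161--6179, 2018.

\bibitem{HW}
B.~Huang and I-H. Wang, ``On the price of decentralization in decentralized detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~4, pp. 2341--2359, 2025.

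\bibitem{Scala}
F.~Scala, M.~Carpentiero, V.~Matta, and A.~H. Sayed, ``Performance evaluation of social learning,'' arXiv:2606.09176, 2026.

\bibitem{CSMS}
M.~Carpentiero, F.~Scala, V.~Matta, and A.~H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.

\bibitem{Mitra}
A.~Mitra, J.~A. Richards, S.~Bagchi, and S.~Sundaram, ``Distributed inference with sparse and quantized communication,'' arXiv:2004.01302, 2020.

\bibitem{Toghani}
M.~T. Toghani and C.~A. Uribe, ``Communication-efficient distributed cooperative learning with compressed beliefs,'' arXiv:2102.07767, 2021.

\bibitem{Poor}
H.~V. Poor, ``Fine quantization in signal detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp. 960--972, 1988.

\bibitem{Villard}
J.~Villard and P.~Bianchi, ``High-rate vector quantization for the Neyman--Pearson detection of correlated processes,'' arXiv:1004.5529, 2010.

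\bibitem{Varshney}
K.~R. Varshney and L.~R. Varshney, ``Quantization of prior probabilities for hypothesis testing,'' arXiv:0805.4338, 2008.

\bibitem{BR}
R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, no.~4, pp. 1015--1027, 1960.

\bibitem{MS}
G.~Moscarini and L.~Smith, ``The law of large demand for information,'' \emph{Econometrica}, vol.~70, no.~6, pp. 2351--2366, 2002.

\bibitem{GN}
R.~M. Gray and D.~L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~6, pp. 2325--2383, 1998.

\bibitem{KM}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp. 782--795, 2003.

\bibitem{Rai}
B.~K. Rai, B.~K. Dey, and S.~Shenvi, ``Some bounds on the capacity of communicating the sum of sources,'' arXiv:0907.2090, 2009.

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' arXiv:0912.2820, 2009.

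\bibitem{Sun}
J.~Z. Sun and V.~K. Goyal, ``Distributed quantization networks,'' arXiv:1210.8400, 2012.

\bibitem{Lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, no.~2, pp. 277--289, 1952.

\bibitem{Stone}
C.~Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp. 546--551, 1965.

\bibitem{Petrov}
V.~V. Petrov, \emph{Sums of Independent Random Variables}. Springer, 1975.

\end{thebibliography}
\end{document}
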